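# Optimal quantum query complexity of the penalty graphs in marginal Fisher analysis

Claude

*Autonomous unpublished manuscript*

Marginal Fisher analysis (MFA) builds a penalty graph from the $k$ closest pairs leaving each class, and multiple MFA (MMFA) builds it from the $k$ closest pairs between each two classes. We determine, up to absolute constant factors, the quantum query complexity of both graphs as a function of $k$ and of all the class sizes. We assume that the labels are known, that a query returns one sample, and that each class has at least $2\lceil\sqrt k\rceil$ samples. For $N$ samples in $c$ equal classes, the complexities are $\Theta(\min\{N,(kc)^{1/3}N^{2/3}\})$ and $\Theta(\min\{N,(kc^2)^{1/3}N^{2/3}\})$. The lower bounds hold already on a line. The upper bounds rest on a lemma that answers many questions from one shared database and pays only for the positive answers. For amplitude-encoded samples of norm at most one, at a fixed additive precision $\varepsilon\le1/2$, the same bounds hold up to factors polylogarithmic in $N$. This extension assumes dimension at least a constant times $\log N$, and at least $k$ (MFA) or $kc$ (MMFA) samples per class. All upper bounds count queries, not gates.

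**Keywords:** quantum machine learning, marginal Fisher analysis, graph construction, quantum query complexity, claw finding

**PACS:** 03.67.Ac, 03.67.Lx

## 1. Introduction

Many methods of dimensionality reduction begin by constructing graphs on the data, and their quantum versions spend much of their effort on this step. Marginal Fisher analysis (MFA)[1] describes the margins between classes by a penalty graph. For each class, it selects the $k$ closest pairs with exactly one sample in that class. Multiple MFA (MMFA)[2] selects the $k$ closest pairs between every two classes.

Li *et al.*[3] gave quantum algorithms for both methods, based on distance estimation and quantum minimum finding.[4] For $N$ samples in classes of sizes $n_1,\ldots,n_c$, the numbers of distance estimates in their Eqs. (34) and (38) are of order

$$T=\sum_p\sqrt{k\,n_p(N-n_p)},\qquad T^{\rm M}=\sum_{p<q}\sqrt{k\,n_pn_q},\tag{1}$$

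where each pair of distinct classes is counted once. They give no lower bound.

The case of one pair is well understood. The quantum walk for element distinctness[5] and the collision lower bound[6] give the exponent $2/3$. Zhang[7] and Tani[8] treated two tables of unequal sizes, and Aaronson *et al.*[9] studied the time complexity of closest pairs. A penalty graph, however, consists of many such problems on shared samples. Solving them separately costs about $c^{4/3}N^{2/3}$ queries for MMFA with $k=1$ and equal classes. The closest work on sharing this cost is by Bonnetain *et al.*,[10,11] whose chained quantum walks find many collisions of a random function at nearly optimal cost. Here the input is arbitrary, each class or class pair needs its own best pairs, and the classes may differ greatly in size.

In this paper, we determine the optimal cost. Suppose that the labels are known, that a query returns one sample, and that $n_p\ge2\lceil\sqrt k\rceil$ for all $p$. We prove that the query complexities of the MFA and MMFA penalty graphs are $\Theta(Q)$ and $\Theta(Q^{\rm M})$, where

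$$Q=\min\Big\{N,\ \sqrt{kcN}+T^{2/3}\Big\},\tag{2}$$

$$Q^{\rm M}=\sum_p\min\big\{n_p,\sqrt{kc\,n_p}\big\}+\Bigg(\sum_{p<q:\ n_p,n_q>kc}\sqrt{k\,n_pn_q}\Bigg)^{2/3}.\tag{3}$$

Thus, when the last terms dominate, the counts in Eq. (1) can be reduced to their two-thirds power and no further. In the example above, the cost falls to $c^{2/3}N^{2/3}$, which is sublinear for $c\ll N^{1/2}$ rather than only for $c\ll N^{1/4}$. We also obtain a tight formula for any prescribed set of class pairs.

The results extend to the amplitude encoding used in Ref. [3], at fixed additive precision and up to polylogarithmic factors in $N$, under the conditions on dimension and class sizes in Theorem 5. As a by-product, we list all colliding pairs of an arbitrary function on $N$ points with $\mathcal O(N^{2/3}K^{1/3})$ queries, given that there are at most $K\le N$ of them. To our knowledge, these tight worst-case bounds are new. We make no claim about gate counts or working memory.

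The algorithms combine several known ideas. The superposed database comes from quantum walks and learning graphs.[5,12] Reading many values through one joint rotation follows gradient estimation and multivariate mean estimation.[13,14] The circuit is obtained by state conversion,[15,16] and the selection of best pairs uses random sampling in the manner of Clarkson and Shor.[17]

Section 2 fixes the problems and recalls the tools. Section 3 gives the algorithms. Section 4 proves the matching lower bounds and derives Eqs. (2) and (3). Section 5 concludes.

## 2. Preliminaries

### 2.1. Penalty graphs of MFA and MMFA

Let $X=(x_1,\ldots,x_N)$ with $x_i\in\mathbb R^M$, where the coordinates range over a known finite set. The indices are partitioned into known classes $C_1,\ldots,C_c$, with $c\ge2$ and sizes $n_1\ge\cdots\ge n_c$. Write $d(a,b)=\|x_a-x_b\|^2$. Our $k$ and $c$ are the parameters $k_2$ and $n_{\rm c}$ of Ref. [3].

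A *family* is a known set of ordered pairs of distinct indices. Its *list* consists of its $k$ pairs with smallest $d$, with ties resolved arbitrarily, or of all its pairs if there are fewer than $k$. We consider three problems, each asking for the lists of all its families.

- **MFA** has the families $C_p\times([N]\setminus C_p)$.
- **MMFA** has the families $C_p\times C_q$ for $p<q$.
- **The $H$-problem**, for a graph $H$ on the classes with no isolated vertex, has one family $C_p\times C_q$ for each edge $pq$.

MMFA is the $H$-problem for the complete graph. The penalty graph is the union of the lists. Our lower bounds hold even if only the index pairs in this union are required.

A selection of $k$ pairs from a family is *$\varepsilon$-correct* if $d(e)\le d(e')+\varepsilon$ for every selected $e$ and unselected $e'$. Selecting by distance estimates of accuracy $\varepsilon/2$, as in Ref. [3], gives this guarantee.

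### 2.2. Quantum access and known tools

Algorithms must succeed with probability at least $2/3$. Controlled and inverse oracle calls are allowed.

**Definition 1 (digital access)** A query maps $|i\rangle|z\rangle$ to $|i\rangle|z\oplus x_i\rangle$, with $x_i$ written in binary.

For fixed $M$, this is equivalent up to constant factors to the entry oracle of Ref. [3].

**Definition 2 (amplitude access)** The samples satisfy $\|x_i\|\le1$. A query either returns $\|x_i\|$ or prepares $\|x_i\|^{-1}\sum_jx_{ij}|j\rangle$, in superposition over $i$. The prepared state is arbitrary if $x_i=0$.

The next three lemmas are known. Appendix A derives the forms used here.

**Lemma 1 (claw and search[6,7,18])** (a) Consider two tables of $a$ and $b$ values in $[8ab]$. A claw is a pair of positions, one in each table, with equal values. Deciding whether a claw exists takes $\Omega((ab)^{1/3})$ queries, even if there is at most one. (b) Deciding whether $m$ bits contain a 1 takes $\Omega(\sqrt m)$ queries, even if there is at most one.

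**Lemma 2 (direct sum[15,19])** Let $f_1,\ldots,f_t$ be possibly partial Boolean-valued functions on disjoint sets of variables. Computing all of them takes at least an absolute constant times the sum of their quantum query complexities.

**Lemma 3 (state conversion[15,16])** Let $X$ range over a finite set, and let each $O_X$ be a real symmetric orthogonal matrix. Suppose that real unit vectors $\xi_X,\zeta_X$ and real vectors $u_X,v_X$ satisfy $\|u_X\|^2+\|v_X\|^2\le L$ and

$$\langle\zeta_X,\zeta_Y\rangle-\langle\xi_X,\xi_Y\rangle=\langle u_X,(O_Y-O_X)v_Y\rangle+\langle v_X,(O_X-O_Y)u_Y\rangle\tag{4}$$

for all $X,Y$. Then one circuit with $\mathcal O(1+L/\delta^2)$ controlled uses of $O_X$ maps every $\xi_X$ to within distance $\delta$ of $\zeta_X$.

## 3. Quantum algorithm

### 3.1. Answering many questions from one database

Let $U$ be a set of indices. Suppose that each input $X$ assigns to every $i\in U$ a real unit vector $\psi_i^X$, orthogonal to a fixed unit vector $\bot$. A *load* applies, controlled on $i$, the reflection

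$$O_i^X=I-(\bot-\psi_i^X)(\bot-\psi_i^X)^{\rm T},$$

which exchanges $\bot$ and $\psi_i^X$. It costs one controlled preparation of $\psi_i^X$ and one inverse. With digital access, we take $\psi_i^X$ to be the basis state labeled by $x_i$.

Choose *rates* $\alpha_i\in(0,1]$, and define the database state and its mean size by

$$\pi_X=\bigotimes_{i\in U}\big(\sqrt{1-\alpha_i}\,\bot+\sqrt{\alpha_i}\,\psi_i^X\big),\qquad r=\sum_{i\in U}\alpha_i.\tag{5}$$

**Definition 3 (question and witness)** A question is a function $f$ from inputs to $[0,1]$. A witness for $f$ is a choice of real vectors $\eta^X\perp\pi_X$ such that

$$\langle\eta^X,\pi_Y\rangle-\langle\pi_X,\eta^Y\rangle=\big(f(X)-f(Y)\big)\langle\pi_X,\pi_Y\rangle\quad\text{whenever }f(X)\ne f(Y).\tag{6}$$

The *price* of the question on $X$ is $\|\eta^X\|^2$.

The following lemma is the main tool. Its proof is given in Appendix B.

**Lemma 4 (simultaneous answers)** Let $(f_g)$ be any finite collection of questions with witnesses, and let $B\ge0$ and $0<\delta<1$. There is an algorithm with $\mathcal O((1+r+\sqrt{rB})/\delta^2)$ loads that outputs one bit per question. On every input whose total price is at most $B$, its output is within total variation distance $\delta$ of independent bits with means $\sin^2(\pi f_g(X)/2)$.

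In particular, Boolean questions are all answered correctly with probability at least $1-\delta$. The number of questions does not enter the cost. For $C\subseteq U$, write $\alpha_C=\prod_{i\in C}\alpha_i$.

**Lemma 5 (prices)** (a) With digital access, let $f$ be Boolean. For each $X$ with $f(X)=1$, choose a certificate $C\subseteq U$, meaning that $f(Y)=1$ whenever $Y$ agrees with $X$ on $C$. Then $f$ has a witness with price $1/\alpha_C-1$ on such $X$, and price 0 on all other inputs.

(b) Fix $C\subseteq U$ and a real symmetric matrix $0\preceq E\preceq I$. Let $f(X)$ be the expectation of $E$ in $\bigotimes_{i\in C}\psi_i^X$. Then $f$ has a witness with price at most $f(X)/\alpha_C$.

**Proof** Let $\Pi_C$ project every register in $C$ onto the complement of $\bot$, so that $\|\Pi_C\pi_X\|^2=\alpha_C$.

For (a), set $\eta^X=\pi_X-\Pi_C\pi_X/\alpha_C$ if $f(X)=1$, and $\eta^X=0$ otherwise. This vector is orthogonal to $\pi_X$ and has the stated price. If $f(X)=1$ and $f(Y)=0$, the inputs differ on $C$. Hence $\langle\Pi_C\pi_X,\pi_Y\rangle=0$, which gives Eq. (6). The opposite case is symmetric.

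For (b), set $\hat E=\Pi_CE\Pi_C/\alpha_C$ and $\eta^X=(f(X)-\hat E)\pi_X$. Equation (6) follows from the symmetry of $\hat E$. Since $\hat E$ has mean $f(X)$ in $\pi_X$, we have $\eta^X\perp\pi_X$ and $\|\eta^X\|^2\le\langle\pi_X,\hat E^2\pi_X\rangle\le f(X)/\alpha_C$. ∎

**Corollary 1 (listing tuples)** Suppose that a known relation on $s$-tuples of samples holds for at most $K$ tuples, where $1\le K\le N$. With digital access, all of them can be listed with $\mathcal O(N^{s/(s+1)}K^{1/(s+1)})$ queries.

**Proof** Ask one question per tuple, with the common rate $\alpha=(K/N)^{1/(s+1)}$. The total price is at most $K/\alpha^s=\alpha N=r$. ∎

### 3.2. Exact penalty graphs with digital access

For families $\mathcal P_h$ and rates $\alpha_i$ on $[N]$, put

$$r=\sum_{i=1}^N\alpha_i,\qquad\rho_h=\max_{(a,b)\in\mathcal P_h}\frac1{\alpha_a\alpha_b}-1,\qquad\Lambda=k\sum_h\rho_h.\tag{7}$$

**Theorem 1 (exact lists)** With digital access, the lists of all the families can be found with $\mathcal O(r+\sqrt{r\Lambda}+\log^3N)$ queries.

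**Proof** Order pairs lexicographically by the key $(d(a,b),a,b)$. Every list is stored together with the samples at its endpoints. A *random half* of a set keeps each element independently with probability $1/2$. We first describe a run in which every call to Lemma 4 succeeds.

**Stage 1: The doubling step**

Fix a side, left or right, and subfamilies $\mathcal Q_h\subseteq\mathcal P_h$. Let $\mathcal Q_h[Z]$ consist of the pairs whose endpoint on that side lies in $Z$. Let $Z'$ be a random half of $Z$, chosen independently of the subfamilies, and suppose that the lists of all $\mathcal Q_h[Z']$ are known. Let $t_h$ be the $k$-th key of that list, or $\infty$ if the list is shorter.

In one call to Lemma 4, ask the following for every $h$, every $i\in Z\setminus Z'$ and every possible sample value $y$:

> Is $x_i=y$, and does $\mathcal Q_h[\{i\}]$ contain a pair with key below $t_h$?

Let $D_h$ be the set of indices with a positive answer for $h$. Their samples are now known. Every pair in the list of $\mathcal Q_h[Z]$ belongs to the list of $\mathcal Q_h[Z']$ or to the list of $\mathcal Q_h[D_h]$.

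To bound $|D_h|$, order the indices $i\in Z$ with $\mathcal Q_h[\{i\}]\ne\emptyset$ by their smallest keys. An index preceded by $k$ members of $Z'$ cannot lie in $D_h$. Thus $|D_h|$ is at most the number of tails before the $k$-th head in fair coin tosses, and $\mathbb E|D_h|\le k$. One pair certifies each positive answer. By Lemma 5(a), the expected total price is at most $\Lambda$.

**Stage 2: Subfamilies with one known side**

Suppose that all samples on one side of the subfamilies are known, and that the endpoints on the other side lie in $Z_0$. Take fresh successive random halves $Z_0\supseteq Z_1\supseteq\cdots$ until the empty set is reached. Starting from empty lists, apply the doubling step on the unknown side, from $Z_{u+1}$ to $Z_u$, for decreasing $u$.

After each call, both samples of every pair in $\mathcal Q_h[D_h]$ are known, so the new lists need no further query. The known samples are constants in the questions. Hence $\{i\}$ is a certificate, of price $1/\alpha_i-1\le\rho_h$, and the call needs a database only on $Z_u$.

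**Stage 3: General families**

Take two independent chains of successive random halves, $A_0\supseteq A_1\supseteq\cdots$ and $B_0\supseteq B_1\supseteq\cdots$, with $A_0=B_0=[N]$. Start at a level where both are empty. For decreasing $j$, enlarge the rectangle to which all families are restricted:

$$A_{j+1}\times B_{j+1}\ \longrightarrow\ A_{j+1}\times B_j\ \longrightarrow\ A_j\times B_j.$$

For each arrow, perform one doubling step with a database on $A_j\cup B_j$. Then find the lists of the subfamilies $\mathcal Q_h[D_h]$ by Stage 2, with $Z_0=A_j\cup B_j$, and merge. At $j=0$ we have the required lists.

It remains to bound the error and the cost. Give depth $v=j$ to a doubling step of Stage 3, and depth $v=j+u$ to a step of Stage 2 nested within it. There are at most $2(v+2)$ potential calls of depth $v$. A given index lies in the database of such a call with probability at most $2^{1-v}$.

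Run each call with budget $B=100(v+2)^3\Lambda$. By Markov's inequality, its price exceeds the budget with probability at most $1/(100(v+2)^3)$. A majority vote on the entire answer, over $\mathcal O(\log(v+2))$ runs, reduces its error to the same value. The total failure probability is below $0.03$.

The database sets depend only on the coins, and calls with an empty database are not made. By concavity of the square root, the expected number of queries is at most a constant times

$$\sum_{v\ge0}(v+2)\log(v+2)\Big(\min\{1,2^{-v}N\}+2^{-v}r+\sqrt{2^{-v}(v+2)^3r\Lambda}\Big).$$

This is $\mathcal O(r+\sqrt{r\Lambda}+\log^3N)$. Stopping at ten times the bound adds at most $0.1$ to the failure probability. ∎

### 3.3. Approximate penalty graphs with amplitude access

With amplitude access, a test for a small distance has a random outcome near its threshold. Lemma 5(b) permits such tests, so no gap between distances has to be assumed. Appendix C proves the following theorem.

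**Theorem 2 (approximate lists)** Consider at most $N^2$ families, each with at least $k$ pairs, and let $K$ be $k$ times their number. With amplitude access and $0<\varepsilon\le1$, $\varepsilon$-correct selections for all of them can be found with

$$\mathcal O\big((r+\Lambda+K)\,\varepsilon^{-2}\,\mathrm{poly}\log N\big)$$

queries, independently of $M$.

## 4. Complexity analysis

Throughout this section, every class has at least $2\lceil\sqrt k\rceil$ samples. Some such assumption is necessary, because a family with at most $k$ pairs needs no query.

**(i) Complexity for an arbitrary graph of classes**

Using one rate per class, define

$$\Gamma=\min_{\alpha\in(0,1]^c}\Bigg[\sum_p\alpha_pn_p+k\sum_{pq\in H}\Big(\frac1{\alpha_p\alpha_q}-1\Big)\Bigg].\tag{8}$$

The minimum exists because the objective diverges when any rate tends to zero.

We record two estimates, valid for arbitrary positive sizes. For every set $F$ of edges of $H$,

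$$\Gamma\ge\frac12\sum_p\min\Big\{n_p,\sqrt{k\deg(p)\,n_p}\Big\},\qquad\sum_{pq\in F}\sqrt{k\,n_pn_q}\le\Gamma\sqrt{\Gamma+k|F|}.\tag{9}$$

For the first, use $1/(\alpha_p\alpha_q)-1\ge(1/\alpha_p-1)+(1/\alpha_q-1)$. Class $p$ then contributes at least $\alpha_pn_p+k\deg(p)(1/\alpha_p-1)$. This is at least $n_p/2$ if $\alpha_p\ge1/2$, and at least $\sqrt{2k\deg(p)n_p}$ otherwise. For the second, take a minimizer and apply the Cauchy–Schwarz inequality to the products $\sqrt{\alpha_pn_p\alpha_qn_q}\cdot\sqrt{k/(\alpha_p\alpha_q)}$.

**Theorem 3 (the $H$-problem)** With digital access and $n_p\ge2\lceil\sqrt k\rceil$ for all $p$, the $H$-problem has quantum query complexity $\Theta(\Gamma)$, with absolute constants. The lower bound holds for $M=1$ and integers of $\mathcal O(\log N)$ bits.

**Proof** The upper bound follows from Theorem 1, since Eq. (9) gives $\Gamma\ge\sqrt N/2$, which absorbs $\log^3N$. For the lower bound, the optimality conditions of Eq. (8) will tell us how to divide each class among independent hard problems.

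*Fillers and gadgets.* Place $\lceil\sqrt k\rceil$ samples of each class $p$ at the point $p$, and call them fillers. The other $m_p\ge n_p/2$ samples lie at positive multiples of $2c$. Each has a private position unless specified otherwise. We attach at most $k$ gadgets to an edge $pq$, on disjoint sets of samples.

- A *claw gadget* has $a$ samples of class $p$ and $b$ of class $q$. Their positions encode Lemma 1(a), using $8ab$ positions reserved for this gadget.
- A *search gadget* has $m$ samples of class $q$, and refers to a fixed non-filler sample of class $p$, its anchor. Following the bits of Lemma 1(b), each of its samples lies at its private position or at the anchor. Anchors may be shared, and a class that supplies anchors has no gadget samples.

Between classes $p$ and $q$ of an edge carrying gadgets, each positive gadget gives exactly one pair at distance zero, and there are no other such pairs. Next come the pairs of fillers, of which there are at least $k$. All remaining pairs are farther apart. Hence a gadget is positive exactly when an output pair between these two classes contains one of its samples. By Lemma 2, the query complexity is at least a constant times the sum of the gadget complexities.

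*Optimality conditions.* Let $\alpha$ minimize Eq. (8) with $m_p$ in place of $n_p$, and let $\Gamma'\ge\Gamma/2$ be the minimum. Write $w_{pq}=1/(\alpha_p\alpha_q)$, and call class $p$ *full* if $\alpha_p=1$. Differentiation gives

$$\alpha_pm_p\le k\sum_{q:\,pq\in H}w_{pq},\qquad\text{with equality if }p\text{ is not full}.\tag{10}$$

Let $L_0$ and $L_1$ be the sums of $kw_{pq}$ over the edges with no full endpoint and with exactly one, respectively. Let $L_2=\sum_{p\text{ full}}\min\{m_p,kd_p\}$, where $d_p$ counts the full neighbors of $p$. Equation (10) gives $\sum_p\alpha_pm_p\le2L_0+2L_1+L_2$. Edges between full classes contribute nothing to Eq. (8), so

$$\Gamma'\le3L_0+3L_1+L_2.\tag{11}$$

We give a separate construction for each term.

*The term $L_0$.* Attach $k$ claw gadgets to each edge with no full endpoint, with $a=\lfloor w_{pq}/\alpha_p\rfloor$ and $b=\lfloor w_{pq}/\alpha_q\rfloor$. They fit into the classes by the equality in Eq. (10). Both sizes are positive and $ab\ge w_{pq}^3/4$. Thus $\Omega(L_0)$ queries are needed.

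*The term $L_1$.* To each edge with $p$ full and $q$ not full, attach $k$ search gadgets anchored in $p$, each with $\lfloor w_{pq}/\alpha_q\rfloor=\lfloor w_{pq}^2\rfloor$ samples of $q$. They fit for the same reason, and $\Omega(L_1)$ queries are needed.

*The term $L_2$.* Take a maximum cut of the graph induced on the full classes. Every full class $p$ has at least $d_p/2$ neighbors across the cut. Choose the side that contributes at least $L_2/2$. Each class $p$ on this side can hold at least $\frac12\min\{m_p,kd_p\}$ one-sample search gadgets, anchored across the cut, with at most $k$ per edge. Thus $\Omega(L_2)$ queries are needed.

By Eq. (11), one of the three constructions gives $\Omega(\Gamma')=\Omega(\Gamma)$. ∎

**(ii) Complexities of MMFA and MFA**

**Theorem 4 (closed forms)** With digital access and $n_p\ge2\lceil\sqrt k\rceil$ for all $p$, the penalty graphs of MFA and MMFA have quantum query complexities $\Theta(Q)$ and $\Theta(Q^{\rm M})$, as defined in Eqs. (2) and (3). The lower bounds hold for $M=1$.

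**Proof for MMFA** We evaluate $\Gamma$ for the complete graph. Call a class large if $n_p>kc$, and write Eq. (3) as $Q^{\rm M}=S+G$, with $S$ its first sum.

The first estimate in Eq. (9) gives $\Gamma=\Omega(S)$. Let $F$ consist of the edges between large classes. Each large class contributes more than $kc$ to $S$, so $k|F|\le S=\mathcal O(\Gamma)$. The second estimate then gives $\Gamma=\Omega(G)$.

Conversely, let $\sigma_1$ be the sum of $\sqrt{n_p}$ over the large classes, and let $\sigma$ be the same sum without class 1. If at least two classes are large, put

$$\beta_1=\frac G{\sigma_1\sqrt{n_1}},\qquad\beta_p=\frac G{\sigma\sqrt{n_p}}\quad(p\ge2\text{ large}).$$

In all other cases put $\beta_p=0$. Choose $\alpha_p=\min\{1,\sqrt{kc/n_p}+\beta_p\}$. Then $\sum_p\alpha_pn_p\le S+2G$, and every class that is not large is full.

Edges with exactly one full endpoint contribute at most $\sum_{q\text{ not full}}kc/\alpha_q\le S$. For the edges with no full endpoint, note that $\sqrt{n_p}\le\sigma_1/2$ for large $p\ge2$. Hence $G^{3/2}\ge\sqrt k\,\sigma_1\sigma/4$, and these edges contribute at most

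$$\frac{k\sigma_1\sigma}{G^2}\sum_{pq\in F}\sqrt{n_pn_q}\le4G.$$

Therefore $\Gamma\le2S+6G$, and Theorem 3 applies. ∎

**Proof for MFA** Now let $\sigma=\sum_{p\ge2}\sqrt{n_p}$ and $G=\sqrt{kcN}+T^{2/3}$. Since $n_p\le N/2$ for $p\ge2$ and $\sqrt{N-n_1}\le\sigma$,

$$\sigma\sqrt{kN/2}\le T\le2\sigma\sqrt{kN}.\tag{12}$$

If $G\ge N$, read all samples, which corresponds to taking all rates equal to 1. Otherwise choose $\alpha_1=G/N$ and $\alpha_p=\min\{1,G/N+G/(\sigma\sqrt{n_p})\}$ for $p\ge2$. Then $r\le2G$ and $\rho_1\le\max_{p\ge2}\rho_p$. Consequently,

$$\Lambda\le2k\sum_{p\ge2}\frac NG\Big(1+\frac{\sigma\sqrt{n_p}}G\Big)\le\frac{2kcN}G+\frac{4T^2}{G^2}\le6G.$$

Theorem 1 gives $\mathcal O(G)$ queries.

For the lower bound, give every class its own fillers. Pool the other samples of the odd-numbered classes into one center. It has at least $N/4$ samples, and also at least $\lceil c/2\rceil$. Apply the constructions of Theorem 3 to the star with this center and the even-numbered classes as leaves. Whenever the center supplies anchors, use a different anchor for each leaf.

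No two leaves then share a position. The MFA list of a leaf therefore contains all its zero-distance pairs with the center. Every list contains only zero-distance pairs and pairs of fillers, so the gadgets are decoded as before. We obtain the lower bound $\Omega(\Gamma')$ for this star.

The first estimate in Eq. (9), applied to the center, gives $\Gamma'=\Omega(\min\{N,\sqrt{kcN}\})$. This suffices if $kc\ge N$. Otherwise $kc=\mathcal O(\Gamma')$. The even-numbered classes account for at least half of $\sigma$, so the second estimate and Eq. (12) give $\Gamma'=\Omega(T^{2/3})$. ∎

**(iii) Complexity with amplitude access**

**Theorem 5 (amplitude-encoded samples)** Let $n_p\ge2\lceil\sqrt k\rceil$ for all $p$, and let $0<\varepsilon\le1/2$. Let $(Q^*,K)$ be $(Q,kc)$ for MFA and $(Q^{\rm M},k\binom c2)$ for MMFA. Finding $\varepsilon$-correct selections with amplitude access takes

- $\mathcal O((Q^*+K)\varepsilon^{-2}\,\mathrm{poly}\log N)$ queries for every $M$;
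- $\Omega(Q^*)$ queries once $M$ exceeds a sufficiently large constant times $\log N$.

Moreover, $K=\mathcal O(Q^*)$ if all classes have at least $k$ samples for MFA, or at least $kc$ samples for MMFA.

**Proof** For the upper bound, use Theorem 2 with the rates chosen above. The last assertion follows directly from Eqs. (2) and (3).

For the lower bound, our constructions use $\mathcal O(N^2)$ positions. Assign to each position $t$ a unit vector $z_t$, orthogonal to a fixed unit vector $e$, with $|\langle z_t,z_{t'}\rangle|\le0.1$ for $t\ne t'$. Normalized random sign vectors achieve this in dimension $\mathcal O(\log N)$. Replace a filler at $t$ by $\frac45e+\frac35z_t$, and any other sample at $t$ by $z_t$.

Between different classes, the squared distance is now 0 for coincident samples, between $0.64$ and $0.8$ for two fillers, and at least $1.8$ otherwise. Both gaps exceed $\varepsilon$, so the gadgets are decoded as before. Two digital queries simulate an amplitude query, and the lower bounds carry over. ∎

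The same simulation covers the entry oracle of Ref. [3]. Its remaining oracle depends only on the norms, which here all equal 1. Table 1 compares the results for equal classes.

**Table 1.** Cost of the penalty graph for $c$ equal classes with $kc^2\le N$. The last column holds up to polylogarithmic factors in $N$, for fixed $\varepsilon\le1/2$ and $M$ as in Theorem 5.

| | Distance estimates in Ref. [3] | Digital queries | Amplitude queries |
|---|---|---|---|
| MFA | $\mathcal O(\sqrt{kc}\,N)$ | $\Theta((kc)^{1/3}N^{2/3})$ | $(kc)^{1/3}N^{2/3}$ |
| MMFA | $\mathcal O(\sqrt k\,cN)$ | $\Theta((kc^2)^{1/3}N^{2/3})$ | $(kc^2)^{1/3}N^{2/3}$ |

## 5. Conclusion

For known labels and classes of at least $2\lceil\sqrt k\rceil$ samples, we have determined the digital query complexity of the MFA and MMFA penalty graphs up to constant factors. One optimization problem governs both directions. Its minimizer sets the rates of a shared database, and its optimality conditions divide the classes into independent hard instances.

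These results concern the penalty graph only, and leave the intrinsic graph and the eigenvalue stage of Ref. [3] unchanged. Equal savings in running time should not be expected in general, since closest-pair problems in polylogarithmic dimension need $N^{1-o(1)}$ quantum time under the quantum strong exponential time hypothesis.[9] We leave open the best running time in low dimension, and the optimal dependence on $\varepsilon$ with amplitude access, where our bound has $\varepsilon^{-2}$ and Ref. [3] has $\varepsilon^{-1}$.

## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1** Part (b) is the search lower bound.[18] For (a), distinguishing a one-to-one from a two-to-one function $[D]\to[2D]$ takes $\Omega(D^{1/3})$ queries.[6] Take $D=4ab$, and restrict the function to random disjoint sets of sizes $a$ and $b$. A one-to-one function gives no claw. For a two-to-one function, the number $Z$ of claws satisfies

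$$\Pr[Z=1]\ge\mathbb EZ-\mathbb E[Z(Z-1)]=\frac{ab}{D-1}-\frac{a(a-1)b(b-1)}{(D-1)(D-3)}\ge\frac3{16}.$$

A claw algorithm with error reduced to $0.01$ therefore accepts with probability at most $0.01$ in the first case and at least $0.18$ in the second. A constant number of repetitions distinguishes them. ∎

**Proof of Lemma 2** By Ref. [15], the query complexity of any function $f$ on a finite set of strings equals, up to absolute constants, the maximum of $\|A\|$ under the following conditions. The matrix $A$ is real symmetric, $A_{XY}=0$ when $f(X)=f(Y)$, and $\|A\circ\Delta_i\|\le1$ for all $i$. Here $\Delta_i$ indicates the pairs of inputs that differ at $i$.

Take optimal matrices $A_j$ for the $f_j$, with signs chosen so that $\|A_j\|$ is an eigenvalue. The sum $\sum_jI\otimes\cdots\otimes A_j\otimes\cdots\otimes I$ satisfies the conditions for $(f_1,\ldots,f_t)$ and has norm $\sum_j\|A_j\|$. ∎

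**Proof of Lemma 3** We follow the construction of Ref. [16]. Put

$$z_X=\tfrac1{\sqrt2}\big[(O_Xu_X+v_X)\oplus(u_X-O_Xv_X)\big],$$

so that $\|z_X\|^2\le L$. With $O_X$ acting on both summands, the right side of Eq. (4) equals $\langle O_Xz_X,O_Yz_Y\rangle-\langle z_X,z_Y\rangle$. Thus the vectors $\xi_X\oplus O_Xz_X$ and $\zeta_X\oplus z_X$ have the same Gram matrix. A fixed unitary $V$ maps the former to the latter.

Start from $m^{-1/2}(\xi_X\oplus\cdots\oplus\xi_X\oplus z_X)$, with $m$ summands $\xi_X$. For $t=1,\ldots,m$, apply $O_X$ to the last summand, and then $V$ to the $t$-th and last summands. The result is $m^{-1/2}(\zeta_X\oplus\cdots\oplus\zeta_X\oplus z_X)$. Omitting $z_X$ from both the initial and final vectors causes error at most $2\sqrt{L/m}$. What remains is $\xi_X$, respectively $\zeta_X$, together with a uniform counter. Take $m=1+\lceil4L/\delta^2\rceil$. ∎

## Appendix B: Proof of Lemma 4

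**Proof** Restrict attention to the inputs with total price at most $B$.

First prepare $\pi_X$. Create independent flags in the states $\sqrt{1-\alpha_i}|0\rangle+\sqrt{\alpha_i}|1\rangle$. Load the first $m$ flagged registers, and erase the flags by testing the registers against $\bot$. By Markov's inequality the error is at most $2\sqrt{r/m}$. Hence $\mathcal O(1+r/\delta^2)$ loads give error $\delta/2$.

Next, give each question an answer qubit. For $0\le\theta\le\pi/2$, let

$$\tau_X(\theta)=\bigotimes_g\big(\cos(\theta f_g(X))|0\rangle+\sin(\theta f_g(X))|1\rangle\big).$$

It suffices to convert $\pi_X\otimes\tau_X(0)$ into $\pi_X\otimes\tau_X(\pi/2)$ and measure the answer qubits.

Let $J_g=|1\rangle\langle0|-|0\rangle\langle1|$ act on qubit $g$. Since $J_g$ is antisymmetric,

$$\frac{\rm d}{{\rm d}\theta}\langle\tau_X,\tau_Y\rangle=\sum_g\big(f_g(X)-f_g(Y)\big)\langle J_g\tau_X,\tau_Y\rangle.\tag{B1}$$

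For fixed $X$, the vectors $J_g\tau_X$ are orthonormal. Also, $\langle J_g\tau_X,\tau_Y\rangle=0$ whenever $f_g(X)=f_g(Y)$. Define

$$w_X=\sum_g\eta_g^X\otimes J_g\tau_X.$$

The first property gives $\|w_X\|^2\le B$. The second, together with Eqs. (6) and (B1), gives

$$\langle\pi_X,\pi_Y\rangle\frac{\rm d}{{\rm d}\theta}\langle\tau_X,\tau_Y\rangle=\langle w_X,\pi_Y\otimes\tau_Y\rangle+\langle\pi_X\otimes\tau_X,w_Y\rangle.\tag{B2}$$

We now express the right side through loads. Number the indices of $U$ consecutively. Let $\varphi_i^X$ be the $i$-th factor of $\pi_X$, and let $P_i^X$ project register $i$ onto it. Put

$$w_{X,i}=P_1^X\cdots P_{i-1}^X(I-P_i^X)w_X.$$

These vectors are mutually orthogonal. They sum to $w_X$, because every $\eta_g^X$ is orthogonal to $\pi_X$.

Let $v_{X,i}$ be obtained from $\pi_X\otimes\tau_X$ by replacing $\varphi_i^X$ with $\sqrt{\alpha_i}\,\bot$. Then $\sum_i\|v_{X,i}\|^2=r$. We have $P_i^Xw_{X,i}=0$ and $\varphi_i^Y-\varphi_i^X=\sqrt{\alpha_i}(O_i^Y-O_i^X)\bot$. Therefore

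$$\langle w_X,\pi_Y\otimes\tau_Y\rangle=\sum_i\langle w_{X,i},(O_i^Y-O_i^X)v_{Y,i}\rangle,\tag{B3}$$

and the same holds with $X$ and $Y$ exchanged.

For $\lambda>0$, collect these vectors into

$$u_X=\lambda^{-1}\big(w_{X,i}(\theta)\big)_{i,\theta},\qquad v_X=\lambda\big(v_{X,i}(\theta)\big)_{i,\theta},$$

where the inner product sums over $i$ and integrates over $\theta\in[0,\pi/2]$. Only finitely many coordinate functions of $\theta$ occur, so we may work in their finite-dimensional span. Let $O_X$ act on the $i$-th summand by applying $O_i^X$ to register $i$. This is one load.

Integrating Eq. (B2) and using Eq. (B3) gives Eq. (4), with

$$\|u_X\|^2+\|v_X\|^2\le\frac\pi2\big(B/\lambda^2+\lambda^2r\big).$$

A suitable $\lambda$ makes this at most $1+\pi\sqrt{rB}$. Lemma 3, with error $\delta/2$, completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Proof** We may assume that $N$ exceeds a constant, since otherwise all distances can be estimated directly. Put $J=\lceil3\log_2N\rceil$ and $\gamma=\varepsilon/(2J+2)$.

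**(i) Distance tests**

Add two basis states $|0\rangle$ and $|*\rangle$ to $\mathbb R^M$. A constant number of queries prepares

$$\chi_i=\tfrac1{\sqrt2}\Big(|0\rangle+\sum_{j=1}^Mx_{ij}|j\rangle+\sqrt{1-\|x_i\|^2}\,|*\rangle\Big).$$

Let $\Pi=\sum_{j=1}^M|j\rangle\langle j|$. The real observable

$$2\Pi\otimes I+2I\otimes\Pi-4\sum_{j=1}^M\big(|0,j\rangle\langle j,0|+|j,0\rangle\langle0,j|\big)$$

has norm at most 8 and mean $d(a,b)$ in $\chi_a\otimes\chi_b$.

Take $\psi_i^X=\chi_i^{\otimes\mu}$ with $\mu=\mathcal O(\gamma^{-2}\log N)$. By Hoeffding's inequality, averaging the $\mu$ outcomes estimates $d(a,b)$ within $\gamma$, except with probability $N^{-10}$. The event that this estimate is below a given threshold defines a question as in Lemma 5(b). A load costs $\mathcal O(\mu)$ queries.

**(ii) Sampling the pairs**

Let $R_0$ be the set of all pairs, and take successive random halves $R_0\supseteq\cdots\supseteq R_J$. Put $m=k\lceil10\log_2N\rceil$. With probability $1-o(1)$, the set $R_J$ is empty and the following holds for all $h$ and $1\le j\le J$. If $\mathcal P_h\cap R_{j-1}$ has at least $m$ pairs, then at least $k$ of its $m$ closest pairs lie in $R_j$.

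To see this, split those $m$ pairs into $k$ equal groups. Each group misses $R_j$ with probability at most $N^{-10}$, and there are at most $JN^4$ groups altogether. We condition on this event.

**(iii) Finding the lists**

For each family, keep a pool of pairs with distance estimates accurate to $\gamma$, initially empty. Let $t_h$ be the $k$-th smallest estimate in the pool, or $\infty$ if the pool has fewer than $k$ pairs. Put $\Delta_j=(2(J-j)+1)\gamma$. For $j=J,\ldots,0$, we maintain the invariant

$$e\in\mathcal P_h\cap R_j\ \text{ and }\ d(e)<t_h-\Delta_j\quad\Longrightarrow\quad e\text{ is in pool }h.\tag{C1}$$

It holds for $j=J$ because $R_J$ is empty.

Suppose that it holds for $j\ge1$. Every pair on the left of Eq. (C1) has an estimate below $t_h$, so there are fewer than $k$ such pairs. By (ii), fewer than $m$ pairs of $\mathcal P_h\cap R_{j-1}$ satisfy $d(e)<t_h-\Delta_j$.

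For every $h$ and every $e\in\mathcal P_h\cap R_{j-1}$, take the distance test with threshold $t_h-\Delta_j-\gamma$. The acceptance probabilities within one family sum to at most $m+1$. By Lemma 5(b), the total price is at most

$$(m+1)\sum_h(\rho_h+1)=\mathcal O((\Lambda+K)\log N).$$

Apply Lemma 4 with this budget and $\delta=1/(100J)$. Except with probability $\delta+\mathcal O(N^{-6})$, it reports every tested pair with $d(e)<t_h-\Delta_{j-1}$, and none with $d(e)\ge t_h-\Delta_j$. Abort if more than $m$ pairs are reported for some family. Otherwise, estimate the distances of the new pairs from fresh copies and add them to the pools. The thresholds can only decrease, so Eq. (C1) holds for $j-1$.

At the end, each pool has at least $k$ pairs by Eq. (C1). Output the $k$ with the smallest estimates. A selected pair has $d\le t_h+\gamma$, and an unselected pair has $d\ge t_h-\Delta_0$. Since $\gamma+\Delta_0=\varepsilon$, the selection is $\varepsilon$-correct.

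The total failure probability is at most $0.01+o(1)$. There are $J$ calls to Lemma 4 and $\mathcal O(JK\log N)$ direct estimates, which gives the stated number of queries. ∎
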